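# Optimal Bregman Projections onto the Simplex

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the cost of computing a Bregman projection onto the simplex of $\mathbb R^d$ to $\ell_1$ accuracy $\epsilon$. For divergences induced by ω-potentials, Krichene, Krichene and Bayen obtained the bound $\mathcal O(d\log\frac1\epsilon)$ by bisection. Under the same hypotheses, we give a randomized algorithm which never errs and has expected cost $\mathcal O(d+d\log\frac1\epsilon/\log d)$. In particular, every inverse polynomial accuracy is reached in linear time. For convex potentials, a second algorithm has expected cost $\mathcal O(d\log d+d\sqrt{\log(1/\epsilon)}+\log\frac1\epsilon)$. No constant depends on the potential. When the potential is a black box, we prove that the first bound is optimal for all $d$ and $\epsilon$, and that the smaller of the two is optimal for convex potentials when $\epsilon\ge2^{-d^2}$. Randomization is necessary: deterministic algorithms need $\Omega(d\log\frac1\epsilon)$ operations when $\epsilon\le d^{-2}$.**

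## I. Introduction

Mirror descent [15], [2] is a basic tool of convex optimization and online learning. On the simplex $\Delta=\{x\in\mathbb R^d_+:\sum_ix_i=1\}$, it moves from a point $\bar x$, given a scaled gradient or loss vector $\bar g$, to the Bregman projection
$$x^\star=\arg\min_{x\in\Delta}\ \langle\bar g,x\rangle+D_\psi(x,\bar x),\tag{1}$$
where $D_\psi(x,\bar x)=\psi(x)-\psi(\bar x)-\langle\nabla\psi(\bar x),x-\bar x\rangle$. Since (1) is solved at every iteration, its cost limits the choice of $\psi$.

Exact linear time algorithms are known for a few divergences, including the Euclidean, KL and shifted KL divergences. For the general class induced by ω-potentials, Krichene, Krichene and Bayen [11, Theorem 1] reduce (1) to a scalar equation and solve it by bisection. Their bound is stated as $\mathcal O(d\log\frac1\epsilon)$. The estimate in their proof gives $\mathcal O(\log(d\Lambda/\epsilon))$ steps, where $\Lambda$ is a Lipschitz constant of the potential times the length of the initial interval.

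Lim and Wright [13] treat permutahedra. For general divergences on the simplex their bound is $\mathcal O(d\log\frac U\epsilon)$, where $U$ is the width of a dual interval. Problem (1) is also a separable convex allocation problem, for which the best known general bounds are due to Frederickson and Johnson [5] and Hochbaum [9]; see [16, Section 4.1]. All these methods pay order $d$ operations per bit of accuracy. The lower bounds of [9] concern models in which the marginal cost cannot be inverted, whereas the potential provides this inverse.

Faster rates are available under further assumptions. Higher order iterations are used for particular potentials, see for example [6], and root finding for a single monotone concave function is studied in [14]. Applied to (1), such methods pay $d$ operations per function value. Closest to our first bound is the work of Hannah et al. [7]. They minimize a smooth strongly convex sum of $n$ terms, with condition number $\kappa\le n$, using $\mathcal O(n+n\log\frac1\epsilon/(1+\log\frac n\kappa))$ gradients, and they prove a lower bound for oblivious linear iterative methods. The dual of (1) is a sum of $d$ terms, but its condition number can be arbitrarily large.

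In this article, we improve the bound of [11] for every ω-potential and determine how far it can be improved. Throughout, $d\ge2$, $0<\epsilon\le\frac12$, logarithms are in base 2, and
$$L=\log(1/\epsilon).$$
Section II recalls the optimality conditions. Section III treats general potentials and Section IV treats convex ones. Section V proves lower bounds for arbitrary adaptive algorithms. Together they give the following complexities.

| Potentials | Algorithms | Operations | Range |
|---|---|---|---|
| all | randomized | $\Theta(d+dL/\log d)$ | all $d,\epsilon$ |
| convex | randomized | $\Theta(d+d\min\{L/\log d,\sqrt L\})$ | $\epsilon\ge2^{-d^2}$ |
| all | deterministic | $\Omega(dL)$ | $\epsilon\le d^{-2}$ |

## II. The projection problem and its optimality conditions

### A. Potentials and model of computation

*Definition 1 ([1], in the form used in [11]):* Let $\omega\le0$ and $\alpha\in(-\infty,+\infty]$. An ω-potential is an increasing $C^1$-diffeomorphism $\phi:(-\infty,\alpha)\to(\omega,+\infty)$ whose inverse is integrable on $(0,1)$. It induces the function $\psi(x)=\sum_i\int_1^{x_i}\phi^{-1}$.

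The input is $\bar g\in\mathbb R^d$ and $\bar x\in\Delta$, with all $\bar x_i>\omega$. As in [11], an arithmetic operation, a comparison, and an exact evaluation of $\phi$ or $\phi^{-1}$ each cost one operation. So does drawing a uniform number in $[0,1]$. All implied constants are absolute.

### B. Optimality conditions

Write $t_+=\max(t,0)$, and define
$$y_i=\phi^{-1}(\bar x_i)-\bar g_i,\qquad f_i(\nu)=\phi(y_i+\nu)_+,\qquad F(\nu)=\sum_{i=1}^df_i(\nu).$$
Let $f=(f_1,\dots,f_d)$. The first assertion below is from [11, Proposition 2].

*Proposition 1:* If $F(\nu^\star)=1$, then $x^\star=f(\nu^\star)$. Moreover, whenever $F(\nu)>0$, the point $f(\nu)/F(\nu)\in\Delta$ is within $\ell_1$ distance $2|F(\nu)-1|$ of $x^\star$.

*Proof:* On $\Delta$, the objective of (1) differs by a constant from $\sum_i\big(\int_1^{x_i}\phi^{-1}-(y_i+\nu^\star)x_i\big)$. The unique minimizer of this sum over $\mathbb R_+^d$ is $f(\nu^\star)$, which lies in $\Delta$.

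Since every $f_i$ is nondecreasing, $\|f(\nu)-f(\nu^\star)\|_1=|F(\nu)-1|$. Dividing by $F(\nu)$ moves $f(\nu)$ by the same distance. ∎

In Sections III and IV we shift and relabel $y$ so that $y_1=0=\max_iy_i$. Set $a_0=\phi^{-1}(1/d)$ and $b_0=\phi^{-1}(1)$. Then $F(a_0)\le1\le F(b_0)\le d$, and $F$ is continuous and strictly increasing on $[a_0,b_0]$. This interval therefore contains a unique $\nu^\star$.

Let $\delta=\epsilon/2$. Our algorithms keep a bracket $[a,b]\ni\nu^\star$, which changes only through the following procedure of cost $\mathcal O(d)$.

> **Test**$(\nu)$. If $|F(\nu)-1|\le\delta$, halt the whole algorithm and output $f(\nu)/F(\nu)$. Otherwise, set $a\leftarrow\max(a,\nu)$ if $F(\nu)<1$, and $b\leftarrow\min(b,\nu)$ if $F(\nu)>1$.

To *initialize* is to compute $y$, set $[a,b]=[a_0,b_0]$, and test both endpoints. By Proposition 1, any output lies in $\Delta$ and is within $\epsilon$ of $x^\star$. From initialization until halting,
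$$F(a)<1-\delta,\qquad F(b)>1+\delta.\tag{2}$$

## III. Approximate projection with general ω-potentials

We regard $\nu^\star$ as a quantile of the measure $dF$ on $[a,b]$. Evaluating its distribution function once costs order $d$ operations. At the same cost, $\phi^{-1}$ lets us draw order $d$ samples from it, and these locate the quantile to within a fraction $d^{-1/3}$ of the mass.

Enclosing a quantile between two sample order statistics is the idea of Floyd and Rivest's selection algorithm [4]. Kuhn et al. [12] also use many samples per round to speed up distributed selection.

**Algorithm 1** Sampling method to compute the projection with precision $\epsilon$.

1. Initialize. Set $m=4\lceil d^{1/3}\rceil$ and $n=m^3$. Repeat steps 2–5.
2. Compute $S_i=\sum_{j\le i}(f_j(b)-f_j(a))$ for $0\le i\le d$. Set $W=S_d$, $\tau=(1-F(a))/W$ and $k=\lceil\tau n\rceil$.
3. For $j=1,\dots,n$, draw $\xi_j$ independently and uniformly from $((j-1)W/n,\,jW/n]$. Find $i$ with $S_{i-1}<\xi_j\le S_i$, and set
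$$z_j=\phi^{-1}\big(f_i(a)+\xi_j-S_{i-1}\big)-y_i.$$
4. Select $z^-=z_{(k-m^2)}$ and $z^+=z_{(k+m^2)}$. Here $z_{(j)}$ is the $j$-th smallest sample, with $z_{(j)}=a$ for $j\le0$ and $z_{(j)}=b$ for $j>n$.
5. Test$(z^-)$ and Test$(z^+)$.

*Theorem 1:* For every ω-potential and every input, Algorithm 1 outputs $x\in\Delta$ with $\|x-x^\star\|_1\le\epsilon$. Its number of operations is
$$\mathcal O\Big(d+\frac{d\log(1/\epsilon)}{\log d}\Big),$$
both in expectation and with probability at least $1-\exp(-d^{1/3})$.

*Proof:* A round costs $\mathcal O(d)$. Indeed, $n=\mathcal O(d)$, the $\xi_j$ are increasing so that one scan finds all the indices in step 3, and selection takes linear time [3].

Fix a round and condition on the past. Let $G(\nu)=(F(\nu)-F(a))/W$. This is an increasing bijection from $[a,b]$ to $[0,1]$, with $G(\nu^\star)=\tau$. The argument of $\phi^{-1}$ in step 3 belongs to $(f_i(a),f_i(b)]$, so it is positive. Hence $z_j\in(a,b]$, and for $\nu\in[a,b]$,
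$$z_j\le\nu\iff\xi_j-S_{i-1}\le f_i(\nu)-f_i(a).$$
The values of $\xi\in(0,W]$ which produce a sample at most $\nu$ thus have total length $WG(\nu)$.

Consequently, for $t\in[0,1]$, the count $N(t)=|\{j:G(z_j)\le t\}|$ is a sum of $n$ independent indicators and has mean $nt$. By Hoeffding's inequality [10], each of the events $N(t)\ge nt+m^2$ and $N(t)\le nt-m^2$ has probability at most $e^{-2m^4/n}=e^{-2m}$.

Put $t_\pm=\tau\pm2/m$. Since $n\tau\le k<n\tau+1$, we have four implications.

- If $G(z^-)>\tau$, then $N(\tau)\le k-m^2-1<n\tau-m^2$.
- If $G(z^+)<\tau$, then $N(\tau)\ge k+m^2\ge n\tau+m^2$.
- If $G(z^-)<t_-$, then $t_->0$. So $k-m^2\ge1$ and $N(t_-)\ge k-m^2\ge nt_-+m^2$.
- If $G(z^+)>t_+$, then $t_+<1$. So $k+m^2\le n$ and $N(t_+)\le k+m^2-1<nt_+-m^2$.

Therefore, except with probability at most $p=4e^{-2m}$,
$$t_-\le G(z^-)\le\tau\le G(z^+)\le t_+.$$
Call such a round successful. It either halts or multiplies $F(b)-F(a)$ by at most $4/m\le d^{-1/3}$.

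The gap $F(b)-F(a)$ is initially at most $d$, and by (2) it exceeds $\epsilon$ until halting. Thus $R=3+\lceil3L/\log d\rceil$ successful rounds force a halt. The expected number of rounds is at most $R/(1-p)\le2R$. The probability of more than $2R$ rounds is at most $\binom{2R}{R}p^R\le(4p)^R\le\exp(-d^{1/3})$. ∎

## IV. Approximate projection with convex potentials

We now assume that $\phi$ is convex, as in the original definition of [1]. This covers the exponential potentials of [11] and the Tsallis potentials $(-u)^{-q}$, $q>1$.

We first make $F$ nearly affine on the bracket, using about $\sqrt L$ evaluations of $F$. Each further evaluation then yields about $\sqrt L$ bits of accuracy. Set
$$\ell=\lceil\log(2d/\delta)\rceil,\qquad\eta=2^{-\ell},\qquad s=\lceil\sqrt\ell\,\rceil,$$
so that $2d\eta\le\delta$. These numbers, and the powers $2^{-j}$ for $0\le j\le4\ell$, can be computed in $\mathcal O(\ell)$ operations.

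The function $\phi_+$ is convex and nonnegative, and equals 1 at $b_0$. Hence
$$0\le\phi(u')_+-\phi(u)_+\le\frac{u'-u}{b_0-u}\qquad(u<u'\le b_0).\tag{3}$$

### A. A sorting step to fix the scale

The following step takes the place of a Lipschitz assumption.

*Proposition 2:* After initialization, $\mathcal O(d\log d)$ operations suffice either to halt or to obtain a bracket with $b<b_0$ and $b-a\le\eta^{-2}(b_0-b)$.

*Proof:* Sort those of the $2d$ points $b_0-\eta|y_i|$ and $b_0-|y_i|/\eta$ which lie in $(a,b)$. A binary search with $\mathcal O(\log d)$ tests leaves none of them in $(a,b)$.

Call $i$ *near* if $|y_i|\le\eta(b_0-b)$, and *far* if $b_0-a\le\eta|y_i|$. No index is both. If some $i$ is neither, then $y_i\ne0$, and the positions of its two points give
$$\eta|y_i|\le b_0-b<b_0-a\le|y_i|/\eta.$$
The bracket then has the required properties.

Otherwise, let $k$ be the number of near indices. We have $k\ge1$ because $y_1=0$. For $\nu\in[a,b]$, inequality (3) gives $|f_i(\nu)-\phi(\nu)|\le\eta$ if $i$ is near, and $|f_i(\nu)-f_i(a)|\le\eta$ if $i$ is far. Thus
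$$\hat F(\nu)=k\phi(\nu)+\sum_{i\text{ far}}f_i(a)$$
is within $d\eta$ of $F$ on $[a,b]$.

We compute the minimizer $\hat\nu$ of $|\hat F-1|$ on $[a,b]$ by clipping $(1-\sum_{i\text{ far}}f_i(a))/k$ to $[\phi(a),\phi(b)]$ and applying $\phi^{-1}$. Since $|\hat F(\hat\nu)-1|\le|\hat F(\nu^\star)-1|\le d\eta$, we get $|F(\hat\nu)-1|\le2d\eta\le\delta$. So Test$(\hat\nu)$ halts. ∎

### B. Cutting the bracket at a prescribed slope

For the bracket given by Proposition 2, fix $h=\eta(b_0-b)$ once and for all. On this bracket define
$$Q_i(\nu)=f_i(\nu+h)-f_i(\nu),\qquad Q=\sum_iQ_i.$$
By convexity, the $Q_i$ are continuous and nondecreasing, and $0\le Q_i\le Q_1$. By (3), $Q_1\le\eta$.

This bracket and every later one satisfy
$$a+h<\nu^\star<b\le a+\eta^{-3}h.\tag{4}$$
The first inequality holds because $F(a+h)\le F(a)+d\eta<1$ by (2). Convexity of $F$ also gives
$$\frac{Q(a)}h\le\frac{F(u')-F(u)}{u'-u}\le\frac{Q(b)}h\qquad(a+h\le u<u'\le b).\tag{5}$$
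In particular, $\delta<F(b)-F(\nu^\star)\le\eta^{-3}dQ_1(b)$, so
$$Q_1(b)>\eta^4.\tag{6}$$

The next procedure does most of its searching on a single coordinate.

> **Cut**$(i,\theta)$. While $Q_i(a)<\theta<Q_i(b)$, do the following. Starting from $[a,b]$, make $s$ bisection steps on $Q_i$ to obtain $[a',b']\subset[a,b]$ of length $2^{-s}(b-a)$ with $Q_i(a')\le\theta\le Q_i(b')$. Then Test$(a')$ and Test$(b')$.

On return, $Q_i(a)\ge\theta$ or $Q_i(b)\le\theta$. Either inequality persists as the bracket shrinks.

*Proposition 3:* Any sequence of $M$ calls to Cut costs $\mathcal O((M+s)(d+s))$ operations.

*Proof:* An iteration costs $\mathcal O(d+s)$. Unless it halts, it leaves one of the brackets $[a,a']$, $[a',b']$, $[b',b]$. The first and third end the call. So every iteration other than the last of its call divides the length of the bracket by $2^s$. By (4), this happens at most $3\ell/s\le3s$ times over all calls. ∎

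### C. A randomized pivot algorithm

We apply random pivoting, as in Hoare's selection algorithm [8], to the slopes of $F$.

**Algorithm 2** Slope pivoting method for convex potentials.

1. Initialize, and apply Proposition 2.
2. Call Cut$(1,\eta^4)$. Set $p=\ell$ and $q=4\ell$.
3. While $q-p>1$: set $j=\lfloor(p+q)/2\rfloor$ and call Cut$(1,2^{-j})$. Then set $q\leftarrow j$ if $Q_1(a)\ge2^{-j}$, and $p\leftarrow j$ otherwise.
4. Fix $\lambda=Q(a)$.
5. While $\Gamma:=Q(b)-Q(a)>2^{-s}\lambda$: draw $i$ with probability $(Q_i(b)-Q_i(a))/\Gamma$, draw $\theta$ uniformly from $(Q_i(a),Q_i(b))$, and call Cut$(i,\theta)$.
6. Repeat Test$\big(b-h(F(b)-1)/Q(b)\big)$.

*Theorem 2:* For every convex ω-potential and every input, Algorithm 2 outputs $x\in\Delta$ with $\|x-x^\star\|_1\le\epsilon$. Its expected number of operations is
$$\mathcal O\Big(d\log d+d\sqrt{\log(1/\epsilon)}+\log(1/\epsilon)\Big).$$

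*Proof:* Every output comes from Test, so it remains to bound the cost.

By (6), step 2 ensures $Q_1(a)\ge\eta^4$. Step 3 maintains $2^{-q}\le Q_1(a)\le Q_1(b)\le2^{-p}$ and makes $\mathcal O(\log\ell)$ calls. At step 4 we therefore have $\lambda>0$ and
$$Q(b)\le dQ_1(b)\le2dQ_1(a)\le2d\lambda.$$

Consider an iteration of step 5, conditionally on the past. A monotone function takes only countably many values more than once. So almost surely there is exactly one $z\in[a,b]$ with $Q_i(z)=\theta$. Its distribution function is $(Q(\nu)-Q(a))/\Gamma$, which is continuous. Hence $U=(Q(z)-Q(a))/\Gamma$ is uniform on $[0,1]$.

After the call, the bracket lies on the side of $z$ containing $\nu^\star$. Put $\tau=(Q(\nu^\star)-Q(a))/\Gamma$. The new value $\Gamma'$ is at most $(1-U)\Gamma$ if $U<\tau$, and at most $U\Gamma$ if $U>\tau$. Thus
$$\mathbb E\,\Gamma'\le\Gamma\Big(\int_0^\tau(1-u)\,du+\int_\tau^1u\,du\Big)=\Gamma\Big(\frac12+\tau-\tau^2\Big)\le\frac34\Gamma.$$
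Set $\Gamma$ to zero once the loop or the algorithm has ended. By Markov's inequality, step 5 has more than $t$ iterations with probability at most $2d\,2^s(3/4)^t$. Its expected number of iterations is therefore $\mathcal O(s+\log d)$.

In step 6, let $e=F(b)-1$ and $\nu=b-he/Q(b)$. By (4) and the upper bound in (5), $\nu\ge\nu^\star$. By the lower bound in (5),
$$0\le F(\nu)-1\le e\Big(1-\frac{Q(a)}{Q(b)}\Big)\le2^{-s}e,$$
since $Q(b)-Q(a)\le2^{-s}\lambda$ and $Q(b)\ge\lambda$. Initially $e\le d$, and $d2^{-s^2}\le\delta$. So step 6 halts within $s$ tests.

By Propositions 2 and 3, the expected total cost is
$$\mathcal O\big(\ell+d\log d+(s+\log d)(d+s)\big)=\mathcal O(d\log d+ds+\ell).$$
The claim follows from $\ell=\mathcal O(L+\log d)$. ∎

## V. Lower bounds

In this section the algorithm knows $d,\epsilon,\bar x,\bar g$, and learns about $\phi$ only through queries. A *direct* query specifies a point $u$. An *inverse* query specifies a value $\theta$, and we put $u=\phi^{-1}(\theta)$. In both cases we say that the query *lands* at $u$. The answer consists of $u$, $\phi(u)$, all derivatives of $\phi$ at $u$, and $\int_0^u\phi$. The bounds thus cover methods of every order.

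Call a potential *regular* if it is $C^\infty$ and $\frac12\le\phi'\le\frac32$ wherever $\phi\ge0$. All our hard instances are regular. They are built from three fixed smooth functions:

- a convex function $\chi$ with $\chi'>0$, a finite limit at $-\infty$, and $\chi(u)=u$ for $u\ge-1$;
- a function $B$ with compact support in $(-1,1)$, with $B=1$ on $[-\frac12,\frac12]$ and $\int B=0$;
- a function $H\ge|B''|$ with compact support in $(-1,1)$.

Put $\beta=\int H$, so that $2\le\max|B'|\le\beta$.

We use the following *locality* property. Suppose that two potentials differ by a multiple of $B((u-c)/r)$, with $c-r>0$. Then any query either lands in $[c-r,c+r]$ for both, or lands outside for both and receives the same answer. This holds because both functions are increasing, they agree outside the interval, and $\int B=0$.

Finally, set
$$y_i=\frac1d+\frac{2i-d-1}{4d^2},\qquad r_0=\frac1{5d^2},\qquad J=\Big[\frac3{4d},\frac5{4d}\Big].$$
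Then $\sum_iy_i=1$, and the intervals $[y_i-r_0,y_i+r_0]$ are disjoint and contained in $J$.

### A. Randomized algorithms

*Theorem 3:* There are absolute constants $c,C>0$ with the following property. Suppose that, for every regular potential and every input, an algorithm outputs a vector within $\ell_1$ distance $\epsilon$ of $x^\star$ with probability at least $2/3$. Then on some such instance its expected number of queries is at least
$$c\,dL/\log d-Cd.$$
With convex regular potentials in place of regular potentials, the same statement holds with the bound
$$c\,d\min\{L/\log d,\sqrt L\}-Cd.$$

*Proof:* We hide $\nu^\star$ at a leaf of a binary tree, in which each turn is decided by a close vote among the coordinates.

*Step 1: the tree.* Let $\gamma=1$ in the general case and $\gamma=\frac14$ in the convex case. Define
$$r_{k+1}=\frac{\gamma^k}{56\beta d^2}\,r_k.$$
If $r_0<2\epsilon$, then $L=\mathcal O(\log d)$, and both bounds are vacuous for large enough $C$. Otherwise, let $K$ be the largest integer with $r_K\ge2\epsilon$.

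The nodes are the binary words $v$ of length $|v|\le K$. Set $c_\emptyset=0$ and, for $|v|=k<K$,
$$c_{v0}=c_v-2r_{k+1},\qquad c_{v1}=c_v+2r_{k+1}.$$
Define the windows $I_{i,v}=y_i+c_v+[-r_{|v|},r_{|v|}]$. The windows $I_{i,v0}$ and $I_{i,v1}$ are disjoint and lie in the middle half of $I_{i,v}$.

*Step 2: a base potential.* In the general case, let $\phi_0=\chi$. In the convex case, let $V$ vanish on $(-\infty,0]$ and satisfy
$$V''(u)=\sum_{i=1}^d\sum_{k<K}\sum_{|v|=k}\frac{7d\,r_{k+1}}{r_k^2}\,H\Big(\frac{u-y_i-c_v}{r_k}\Big),$$
and let $\phi_0=\chi+V-\frac1d\sum_iV(y_i)$. We have $\int V''=\frac18\sum_{k<K}2^{-k}\le\frac14$. Since $V$ vanishes to the left of $J$, it follows that $0\le V\le\frac1{8d}$ on $J$.

In both cases, $1\le\phi_0'\le\frac54$ on $[-1,\infty)$ and $\phi_0(J)\subset[\frac5{8d},\frac{11}{8d}]\subset(0,1)$. The function $F_0(\nu)=\sum_i\phi_0(y_i+\nu)$ satisfies $F_0(0)=1$, and $d\le F_0'\le\frac54d$ on $[-r_0,r_0]$.

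*Step 3: a random potential.* Let $\mu=\lfloor(d-1)/2\rfloor$. Independently for each $v$ with $|v|<K$, draw $\zeta_v$ uniformly among the vectors in $\{0,1\}^d$ whose sum is $\mu$ or $\mu+1$. Put $\sigma_v=\sum_i\zeta_{v,i}-\mu\in\{0,1\}$ and
$$t_{v,i}=\frac{F_0(c_v)-F_0(c_{v0})}d-\Big(\zeta_{v,i}-\frac\mu d\Big)\big(F_0(c_{v1})-F_0(c_{v0})\big).$$
For $|v|=k$, these numbers satisfy
$$|t_{v,i}|\le(\tfrac52+5d)\,r_{k+1}\le7d\,r_{k+1},\qquad\sum_it_{v,i}=F_0(c_v)-F_0(c_{v\sigma_v}).\tag{7}$$
Define
$$\phi(u)=\phi_0(u)+\sum_{i=1}^d\sum_{|v|<K}t_{v,i}\,B\Big(\frac{u-y_i-c_v}{r_{|v|}}\Big).$$

Each bump is constant on the windows of its descendants. So at any point at most one bump has a nonzero derivative, and by (7) this derivative is at most $\frac1{8d}$ in absolute value. Hence $\phi$ is a regular potential. In the convex case, $V''$ dominates the second derivatives of the bumps term by term, so $\phi$ is convex.

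Since $\phi=\phi_0$ outside $J$ and $\phi(J)=\phi_0(J)\subset(0,1)$, the values $\phi^{-1}(0)$ and $\phi^{-1}(1)$ are not random. We take the fixed input $\bar x=(1,0,\dots,0)$ and $\bar g_i=\phi_0^{-1}(\bar x_i)-y_i$, which produces the vector $y$ above.

Define the *true path* by $v_0=\emptyset$ and $v_{k+1}=v_k\sigma_{v_k}$. At $y_i+c_{v_K}$, the bumps indexed by $i$ and $v_0,\dots,v_{K-1}$ have $B=1$, and all others vanish. By (7), the sum over $i$ telescopes to $F(c_{v_K})=F_0(0)=1$. Proposition 1 gives
$$x_i^\star=\phi(y_i+c_{v_K}).$$

*Step 4: each coordinate is queried at many levels.* Append $d$ inverse queries to the algorithm, at the coordinates of its output clipped to $[0,1]$. If the output is $\epsilon$-accurate, the $i$-th of these lands in $I_{i,v_K}$, because $\phi'\ge\frac12$ and $r_K\ge2\epsilon$.

Fix $i$ and $k<K$, and write $v=v_k$. We claim that
$$\mathbb P\big(\text{some query lands in }I_{i,v_k}\setminus I_{i,v_{k+1}}\big)\ge\tfrac1{12}.\tag{8}$$

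Call $i$ *pivotal* if $\sum_{j\ne i}\zeta_{v,j}=\mu$, in which case $\sigma_v=\zeta_{v,i}$. The node $v$ is determined by the votes at smaller depths. So $i$ is pivotal with probability
$$\frac{2\binom{d-1}\mu}{\binom d\mu+\binom d{\mu+1}}\ge\frac12,$$
by Pascal's rule and the maximality of $\binom{d-1}{\mu}$ in its row. Some query lands in $I_{i,v}$ with probability at least $\frac23$. The event $\mathcal E$ that both occur thus has probability at least $\frac16$.

Pair each outcome in $\mathcal E$ with the outcome obtained by flipping $\zeta_{v,i}$, keeping all other votes and the random choices of the algorithm. The flip preserves $v$, pivotality, and the probability of the votes. By locality, the two runs agree until the first query landing in $I_{i,v}$, and this query is the same in both. The pairing is therefore a measure preserving involution of $\mathcal E$.

Let $\phi^{(0)}$ and $\phi^{(1)}$ be the potentials of a pair, indexed by $\sigma_v$. We show that the common query cannot land both in $I_{i,v0}$ under $\phi^{(0)}$ and in $I_{i,v1}$ under $\phi^{(1)}$. For a direct query, this follows from disjointness. For an inverse query $\theta$, it would imply
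$$\phi^{(0)}(u_-)\le\theta\le\phi^{(1)}(u_+),\qquad u_\pm=y_i+c_v\pm3r_{k+1}.$$
At $u_\pm$, the bumps indexed by $i$ and by $v$ or one of its ancestors have $B=1$, and all others vanish. Hence
$$\phi^{(1)}(u_+)-\phi^{(0)}(u_-)=\phi_0(u_+)-\phi_0(u_-)-\big(F_0(c_{v1})-F_0(c_{v0})\big)\le(\tfrac{15}2-4d)\,r_{k+1}<0,$$
a contradiction. So the event in (8) holds for at least one outcome of each pair, which proves (8).

*Step 5: counting.* The $dK$ sets $I_{i,v_k}\setminus I_{i,v_{k+1}}$ are disjoint. By (8), the original algorithm makes at least $dK/12-d$ queries in expectation over the random potential, and hence for some fixed potential.

Finally, $r_{K+1}<2\epsilon$ gives
$$L<1+\log(5d^2)+(K+1)\log(56\beta d^2)+\tfrac12K(K+1)\log\tfrac1\gamma.$$
Thus $K+1=\Omega(L/\log d)$ when $\gamma=1$, and $K+1=\Omega(\min\{L/\log d,\sqrt L\})$ when $\gamma=\frac14$. ∎

*Corollary 1:* The randomized complexity of projection with a black-box ω-potential is $\Theta(d+dL/\log d)$. For convex potentials and $\epsilon\ge2^{-d^2}$, it is $\Theta(d+d\min\{L/\log d,\sqrt L\})$.

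*Proof:* Writing the output takes $d$ operations. Together with Theorem 3, this gives both lower bounds. The first upper bound is Theorem 1.

For the second, use Algorithm 1 if $L\le\log^2d$, in which case the minimum is $L/\log d$. Otherwise use Algorithm 2. Its cost is then $\mathcal O(d\sqrt L)$, because $\log d<\sqrt L\le d$. ∎

### B. Deterministic algorithms

We use a resisting oracle in the manner of [15]. Woodworth and Srebro [17] proved a separation between deterministic and randomized methods for finite sums in high dimension. Here the unknown $\nu^\star$ is a scalar.

*Theorem 4:* There are absolute constants $c,C>0$ such that every deterministic algorithm which is $\epsilon$-accurate for all regular potentials and inputs makes at least $c\,d\log\frac1{d\epsilon}-Cd$ queries in the worst case. In particular, it needs $\Omega(d\log\frac1\epsilon)$ operations when $\epsilon\le d^{-2}$.

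*Proof:* Take $\bar x=(1,0,\dots,0)$ and $\bar g=\bar x-y$, and put $\rho=1/(12\beta)$. The adversary keeps a potential $\phi$, a center $z$ and a radius $r$, initially $\chi$, $0$ and $r_0$. It answers according to its current potential, and maintains three invariants:

(i) $\phi$ is regular, equals $\chi$ outside $J$, and agrees with all past answers;

(ii) $\phi'=1$ on each window $y_i+z+[-r,r]$, and these windows are disjoint subsets of $J$;

(iii) $\sum_i\phi(y_i+z)=1$.

By Proposition 1, the solution for the current potential is $(\phi(y_i+z))_i$.

Call a past query *live* if it landed in a current window. When at most $\lceil d/2\rceil$ queries are live, there is a set $S$ of $\lfloor d/2\rfloor$ indices whose windows contain none. A *move* with sign $\sigma=\pm1$ replaces $\phi$ by
$$\phi(u)-\sigma\,\frac{2\rho rd}{|S|}\sum_{i\in S}B\Big(\frac{u-y_i-z}r\Big),$$
and replaces $(z,r)$ by $(z+2\sigma\rho r,\ \rho r)$.

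The derivative changes only where it was 1, and by at most $6\rho\beta=\frac12$. With locality, this gives (i). The new windows lie in the middle halves of the old ones, which gives (ii). The shift of $z$ adds $2\sigma\rho rd$ to the sum in (iii), and the bumps subtract the same amount.

The adversary moves whenever the number of live queries reaches $\lceil d/2\rceil$. The new windows for the two signs are disjoint, so it can choose a sign that leaves at most half of these queries live. Each move therefore requires at least $d/4$ new queries. If the algorithm never stops, (i) shows that its worst-case cost is unbounded. If it stops after $T$ queries, then $r\ge r_0\rho^{4T/d}$.

At that point, the two possible moves with a common set $S$ give two potentials consistent with all answers. Their solutions differ by $4\rho r$ in each of the at least $d/2$ coordinates outside $S$. The output is within $\epsilon$ of both, so
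$$\epsilon\ge d\rho r\ge\frac{\rho^{1+4T/d}}{5d}.$$
This proves the query bound. If $\epsilon\le d^{-2}$, then $\log\frac1{d\epsilon}\ge L/2$, and the last claim follows because writing the output takes $d$ operations. ∎

## VI. Conclusion

We showed that an $\epsilon$-approximate Bregman projection with an arbitrary ω-potential can be computed in expected time $\mathcal O(d+d\log\frac1\epsilon/\log d)$, and that this is optimal for black-box potentials. At $\epsilon=d^{-2}$, for example, the randomized cost is linear, while every deterministic method needs $\Omega(d\log d)$ operations. For convex potentials and $2^{-d^2}\le\epsilon\le2^{-\log^2d}$, the optimal cost is $\Theta(d\sqrt{\log(1/\epsilon)})$.

These results count exact real operations. We have not optimized the constants or studied rounding errors, and the lower bounds do not exclude faster methods for a potential given by a particular formula. Two questions remain open for convex potentials: the exact randomized complexity when $\epsilon<2^{-d^2}$, and the deterministic complexity.
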